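# Normalized Parameter Estimation Laws: Almost-Everywhere Exponential Convergence with One Critical Mode, Robust Perpetual Bursting with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized estimation laws of Boveiri, Mohajerin Esfahani and Khosravi guarantee $\|x\|^{2/r}\in\mathcal L_1$ for a chosen index $r\ge1$, where $r=1$ gives the standard Lyapunov law. We ask whether their typical trajectories converge exponentially. Plants and controllers are smooth, the regressor vanishes at the origin, and no excitation is assumed.

For $r\ge2$ and almost every initial condition, we prove that convergence is exponential unless the limiting linearization has two or more critical modes. This yields almost-everywhere exponential convergence for scalar systems, for systems with irreducible Metzler linearizations, and for generic systems with one unknown parameter. The dichotomy fails for every $r<2$.

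Our main result is that no index makes exponential convergence generic in general. For every $r>1$ we construct a plant with six states and three matched parameters that has an open set of initial conditions from which almost every solution bursts infinitely often, converges subexponentially, and learns a destabilizing controller. No noise or modeling error is present. The behavior persists under all $C^2$-small changes of the plant, controller, Lyapunov function and adaptation gain that preserve the standing assumptions.

## 1. Introduction

Lyapunov-based adaptive controllers regulate the state without identifying the plant. Their stability proofs give an integral bound on the state but no rate of convergence. Boveiri, Mohajerin Esfahani and Khosravi [1] strengthened this bound by multiplying the standard update by $V^{1/r-1}$, where $V$ is the control Lyapunov function (CLF). If the regressor vanishes at the origin, their law gives $\|x\|^{2/r}\in\mathcal L_1$ for any chosen $r\ge1$, and their simulations converge faster as $r$ grows.

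Such a bound still permits algebraic decay. Slow convergence from a null set of initial conditions, or for a finely tuned plant, would matter little in practice. The relevant question is whether normalization gives *exponential* convergence for a typical plant and a typical initial condition. This is closely tied to the classical question of whether the estimate tends to a value at which adaptation can be switched off.

**Related works.** Three lines of research bear on this question.

(i) **Limits of adaptive stabilizers.** Krstić [2] used invariant manifolds to study when non-stabilizing limits of backstepping designs are reached only from a null set. Townley [3] obtained genericity results for switching controllers. He also gave a backstepping example, with a quadratic nonlinearity, in which an open set of initial conditions leads to a destabilizing estimate [4]. These works do not treat the normalized laws, which for $r\ge2$ are in general not differentiable at $x=0$. Loss of normal hyperbolicity along manifolds of equilibria of smooth systems is studied in [5].

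(ii) **Bursting.** Repeated bursts are well documented in poorly excited adaptive loops [6, 7]. There they are sustained by disturbances or modeling errors. The bursts constructed here occur in the ideal case, while the usual Lyapunov function strictly decreases.

(iii) **Exponential regulation by other algorithms.** Exponential rates without persistent excitation are available through growing gains [8], event-triggered least squares [9], and the ideal projection algorithm in discrete time [10]. We analyze the law of [1] unchanged, with the textbook law as a special case.

**Contributions.** Under the smoothness conditions of Assumption 1, the answer depends on how many modes of the linearization can be marginally stable at once.

(i) **Exponential convergence with one critical mode.** For $r\ge2$, limits with exactly one critical mode attract only a null set (Theorem 2). No transversality is needed, and the threshold $r=2$ is sharp (Proposition 1). In particular, there are systems for which normalization turns robust $1/t$ decay into almost-everywhere exponential decay.

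(ii) **Robust perpetual bursting with three critical modes.** For every $r>1$, a limit with three critical modes can attract almost every point of an open set, for an open set of systems (Theorem 4). Together with Proposition 1, this shows that for no $r\ge1$ is almost-everywhere exponential convergence a generic property in all dimensions. To our knowledge, the mechanism is new: successive bursts execute a shifted form of Euclid's subtractive algorithm.

**Structure of the paper.** Section 2 gives the setting and a scalar example. Sections 3 and 4 state the positive and negative results. Section 5 contains the proofs, and Section 6 lists what remains open.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $a^+=\max\{a,0\}$. Smooth means $C^\infty$, and "almost every" refers to Lebesgue measure. The largest real part of an eigenvalue of $A$ is $\beta(A)$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Throughout, $\alpha:=2/r$.

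## 2. A Motivating Example and Preliminary Result

### 2.1. The normalized estimation law

For $x\in\mathbb R^n$, $\theta\in\mathbb R^p$, a positive definite $\Gamma$ and $r\ge1$, consider

$$\dot x=f(x)+\Delta(x)^\top\theta+B(x)u,\qquad u=k(x,\hat\theta),\tag{1}$$

$$\dot{\hat\theta}=\Gamma\,V(x)^{1/r-1}\Delta(x)\frac{\partial V(x)}{\partial x}^{\!\top}.\tag{2}$$

This is the law of [1] for a parameter-independent CLF.

**Assumption 1.** The functions $f,\Delta,B,k,V$ are smooth and $\Delta(0)=0$. There are $c_1,c_2,\lambda>0$ such that, for all $x$ and $\hat\theta$,
$$c_1|x|^2\le V(x)\le c_2|x|^2,\qquad \frac{\partial V}{\partial x}\big(f+\Delta^\top\hat\theta+Bk\big)\le-\lambda V .$$

Write the closed loop as $\dot x=F(x,\hat\theta)$, $\dot{\hat\theta}=G(x,\hat\theta)$. The Hessian of $V$ at the origin is positive definite, so Assumption 1 gives, on bounded sets,

$$F(0,\hat\theta)=0,\qquad |G|+|x||\partial_xG|+|\partial_{\hat\theta}G|\le C|x|^\alpha\quad(x\ne0).\tag{3}$$

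Solutions with $x(0)\neq0$ are therefore unique and never reach $x=0$.

As in [1], the function $rV^{1/r}+\frac12(\hat\theta-\theta)^\top\Gamma^{-1}(\hat\theta-\theta)$ has derivative at most $-\lambda V^{1/r}$. Hence solutions are bounded, $|x|^\alpha\in\mathcal L_1$, and $x(t)\to0$. By (3), $\hat\theta(t)$ has a limit $\hat\theta_\infty$. We call $\dot x=F(x,\hat\theta_\infty)$ the *frozen loop* and put
$$A(\hat\theta):=\partial_xF(0,\hat\theta).$$

**Definition 1 (Robust property).** For fixed $r$, a property holds *robustly* for the data $(f,\Delta,B,k,V,\Gamma,\theta)$ if it holds for all data that satisfy Assumption 1 and are sufficiently $C^2$-close to them on some compact set.

### 2.2. Standard versus normalized adaptation

Take $V=x^2/2$, $\theta=\Gamma=1$, and

$$\dot x=\theta(x-3x^2)+u,\qquad u=-x-\hat\theta(x-3x^2).\tag{4}$$

**Proposition 1 (Algebraic decay for $r<2$).**

1. For (4) with $r=1$, it holds robustly that $|x(t)|\asymp1/t$ as $t\to\infty$ on a nonempty open set of initial conditions.
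2. For each $r\in[1,2)$, some system with $n=p=1$ satisfies Assumption 1 and has $|x(t)|\asymp t^{-q}$, for some $q>0$, on a nonempty open set of initial conditions.

The proof is in Section 5.1. Part 1 is in the spirit of [4], and we claim no novelty for its mechanism. It serves as a comparison: by Corollary 3 below, the same system (4) converges exponentially from almost every initial condition once $r\ge2$.

## 3. Exponential Convergence via Normalized Estimation Laws

**Definition 2 (Critical modes).** A real matrix $A$ with $\beta(A)=0$ has $j$ *critical modes* if exactly $j$ of its eigenvalues, counted with algebraic multiplicity, lie in $\{\mathrm i\omega:\omega\ge0\}$.

One critical mode thus means a simple zero eigenvalue or a simple imaginary pair.

**Theorem 2 (Almost-everywhere dichotomy).** Under Assumption 1, the following hold for almost every $(x(0),\hat\theta(0))$.

1. For any fixed $r\ge1$, $\ \lim_{t\to\infty}t^{-1}\log|x(t)|=\beta(A(\hat\theta_\infty))\le0$.
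2. If $r\ge2$, then either $A(\hat\theta_\infty)$ is Hurwitz and $x(t)$ decays exponentially, or $A(\hat\theta_\infty)$ has at least two critical modes.

The proof is in Section 5.2. Part 1 adapts the invariant-manifold idea of [2] to a nonsmooth law. Part 2 concerns limits with no exponentially unstable direction, where that idea gives no information. Its proof uses the integral bound of [1] to show that the flow nearly preserves a suitable volume.

**Corollary 3 (Exponential convergence without excitation).** Let $r\ge2$ and let Assumption 1 hold. In each of the following cases, for almost every initial condition, $A(\hat\theta_\infty)$ is Hurwitz and $x(t)$ decays exponentially.

1. The state is scalar, and $p$ is arbitrary.
2. Every $A(\hat\theta)$ is irreducible with nonnegative off-diagonal entries, and $n,p$ are arbitrary.
3. We have $p=1$, $n$ is arbitrary, and $f(x)$ is replaced by $f(x)+Ex$, where the matrix $E$ preserves Assumption 1 and lies outside a certain null set.

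**Remark 1 (Sharp threshold).** A scalar system cannot have two critical modes. Proposition 1 therefore shows that Theorem 2(2) is false for every $r<2$.

**Remark 2 (Unmatched uncertainty and momentum).** The proof of Theorem 2 uses only (3), smoothness of $F$, and smoothness of $G$ for $x\ne0$. It applies to any estimator with these properties, on the set of initial conditions whose solutions are bounded and satisfy $|x|^\alpha\in\mathcal L_1$. This includes the unmatched and momentum laws of [1], with smooth data and $\Delta(0)=0$.

## 4. Robust Perpetual Bursting

Matrices with several critical modes form a set of codimension at least two. One might expect a small perturbation of the system to make the second alternative of Theorem 2(2) negligible. Our main result shows that this is false, however large $r$ is.

**Theorem 4 (Robust perpetual bursting).** Let $\mathcal I\subset(1,\infty)$ be compact. There is a plant with $n=6$, $p=3$, $B=I_6$ and a linear regressor that satisfies Assumption 1 with
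$$V=\tfrac12|x|^2,\qquad k=-\Delta(x)^\top\hat\theta ,$$
and for which the following holds robustly, for each $r\in\mathcal I$, $\theta\in\mathbb R^3$ and $\Gamma=\gamma I_3$ with $\gamma>0$.

There is a nonempty open set $\mathcal O$ of initial conditions on which $A(\hat\theta_\infty)$ is never Hurwitz. Moreover, for almost every initial condition in $\mathcal O$:

1. the origin of the frozen loop is unstable;
2. $t^{-1}\log|x(t)|\to0$ and $\limsup_{t\to\infty}t^r|x(t)|=\infty$;
3. there are times $t_i<t_i'$ tending to infinity with $|x(t_i')|/|x(t_i)|\to\infty$.

The proof is in Section 5.5. We first explain the idea and state its discrete ingredient.

Let $\mu\in\mathbb R^3$ list suitably scaled growth rates of three modes, numbered $0,1,2$. While mode $j$ dominates, adaptation moves $\mu$ along a vector $v_j$ whose $j$th coordinate is $-1$. The burst ends when that coordinate has changed sign and regained its magnitude. A burst therefore acts as the fold
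$$\Phi_j(\mu)=\mu+2[\mu]_j^+v_j,$$
where $[\mu]_j$ is the $j$th coordinate.

Each linear branch of $\Phi_j$ preserves volume, so no fixed sequence of branches can drive an open set to zero. The folds are not injective, however, and this permits contraction. Related reflection rules appear in Mozes's numbers game [11].

For a small $\eta>0$, take

$$v_0=(-1,\,0,\,-\tfrac14),\qquad v_1=(1,\,-1,\,1+2\eta^2),\qquad v_2=(-1+\eta,\,1,\,-1).\tag{5}$$

Their determinant is $2\eta^2-\eta/4\neq0$. Define
$$\Psi(a,b)=\big(-2+4\eta^2(a-b),\ 1,\ -1-\eta+\eta^2(2a-1)\big),$$
$$K=\{(a,b):a\ge\tfrac12,\ -\tfrac14\le b\le6,\ a+b\le8,\ 2a+b\le11\}.$$
The map $(m,a,b)\mapsto m\Psi(a,b)$, $m>0$, is a diffeomorphism onto an open half-space.

**Lemma 5 (A Euclidean algorithm).** Uniformly for $(a,b)\in K$,
$$\Phi_2\Phi_0\Phi_1\big(\Psi(a,b)\big)=m\,\Psi(a',b'),$$
where
$$m=1-2\eta+O(\eta^2),\qquad (a',b')=\big(1+\min\{a,b\},\ |a-b|\big)+O(\eta).$$
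For small $\eta$, the points $(a',b')$ lie in a compact subset of the interior of $K$.

The main difficulty is to force the bursts to occur in the order $1,0,2$ forever, in every nearby system. We make mode 0 real and much faster than the other two. A quadratic term in the plant then keeps its amplitude from becoming too small for it to burst on time.

## 5. Technical Proofs

Auxiliary symbols are local to each subsection.

### 5.1. Proof of Proposition 1

For (4) and nearby data, $\mu=A(\hat\theta)$ is a local coordinate for $\hat\theta$. Near $(x,\mu)=(0,0)$,
$$\dot x=x(\mu-bx),\qquad\dot\mu=-cx^2,$$
with functions $b\in[2.9,3.1]$ and $c\in[0.9,1.1]$. The ratio $R=x/\mu$ satisfies $\dot R=\mu R(1-bR+cR^2)$. For $\mu>0$, this is positive at $R=1/4$ and negative at $R=1$. The open set where $1/4<R<1$ and $\mu>0$ is small is therefore forward invariant. On it $\dot\mu\asymp-\mu^2$, which proves part 1.

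For part 2, $\alpha>1$, so we can choose an integer $j$ with $j(\alpha-1)>1$. Take $\dot x=\theta x+u$, $\theta=1$, $V=x^2/2$ and $\Gamma=2^{1/r-1}$, and put $\mu=-\hat\theta$. Let $u=-(\hat\theta+g)x$, where $g(x,\hat\theta)\ge1/2$ is smooth and equals $1+\mu-\mu^j+x$ near the origin. Assumption 1 holds, and locally
$$\dot x=x(\mu^j-x),\qquad\dot\mu=-|x|^\alpha.$$
Now $R=x/\mu^j$ satisfies $\dot R=\mu^jR\,(1-R+jR^\alpha\mu^{j(\alpha-1)-1})$. The set where $1/2<R<2$ and $\mu>0$ is small is forward invariant. On it $x\asymp t^{-j/(j\alpha-1)}$. ∎

### 5.2. Proof of Theorem 2

On $\{x\ne0\}$, finite-time flow maps are local diffeomorphisms, so preimages of null sets are null. It therefore suffices to find countably many open sets $U$ with two properties: each exceptional solution eventually stays in one of them, and the exceptional points whose forward orbits stay in a given $U$ form a null set.

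**Part 1.** We use the following Perron-type theorem [12, Ch. IV]. If $x\neq0$ solves $\dot x=(A_*+o(1))x$, then $t^{-1}\log|x|$ converges to the real part $\chi$ of an eigenvalue of $A_*$. Moreover, $x/|x|$ approaches the sum $E^0$ of the generalized eigenspaces with real part $\chi$.

This applies with $A_*=A(\hat\theta_\infty)$, and $\chi\le0$ because $x\to0$. We must exclude $\chi<\beta(A_*)$.

Fix a parameter value $\hat\theta_*$ and such a $\chi$ for $A_*=A(\hat\theta_*)$. Let $E^+$ be the spectral subspace for real parts greater than $\chi$. Choose $g>0$ smaller than the gap above $\chi$, and put $\varepsilon=g/20$. In a suitable inner product the spectral subspaces are orthogonal, and $\langle A_*v,v\rangle/|v|^2$ is

- at least $\chi+g$ on $E^+$,
- at most $\chi+\varepsilon$ on $(E^+)^\perp$,
- at least $\chi-\varepsilon$ on $E^0$.

Let $P$ be the orthogonal projection onto $E^+$, and set
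$$U=\{0<|x|<\rho,\ |\hat\theta-\hat\theta_*|<\rho,\ \operatorname{dist}(x/|x|,E^0)<\rho\}.$$
For two solutions $(x,\hat\theta)$ and $(x+\delta x,\hat\theta+\delta\hat\theta)$ that stay in $U$, put
$$a=\frac{|P\delta x|}{|x|},\qquad b=\frac{|(I-P)\delta x|}{|x|}+L|\delta\hat\theta|.$$
While $a+b\le1/2$, (3) gives
$$\delta\dot x=A_*\delta x+O(\rho|\delta x|+|x||\delta\hat\theta|),\qquad|\delta\dot{\hat\theta}|\le C\rho^\alpha\big(|\delta x|/|x|+|\delta\hat\theta|\big).$$
Also $|\frac{d}{dt}\log|x|-\chi|\le\varepsilon+O(\rho)$. Taking $L$ large and then $\rho$ small, we obtain
$$\dot a\ge ga-3\varepsilon(a+b),\qquad\dot b\le3\varepsilon(a+b).$$

Suppose that initially $b=0$ and $0<a<1/2$. These inequalities preserve $b\le a$. Since both solutions lie in $U$, we also have $a\le3\rho$, so $a+b\le6\rho<1/2$ persists. Then $a$ grows exponentially forever, a contradiction.

The points that stay in $U$ thus meet each affine slice parallel to $E^+$ in a discrete set. By Fubini's theorem they form a null set.

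Finally, use the coordinates $(|x|,x/|x|,\hat\theta)\in[0,\infty)\times S^{n-1}\times\mathbb R^p$. The exceptional solution approaches the compact set $\{0\}\times(E^0\cap S^{n-1})\times\{\hat\theta_*\}$. We may shrink $U$ to a finite union of sets from a fixed countable base that covers this compact set, with $|x|=0$ removed. Hence countably many sets $U$ suffice.

**Part 2.** Now $\alpha\le1$. Let $A(\hat\theta_*)$ have one critical mode. For $\hat\theta$ near $\hat\theta_*$, split $x$ smoothly into spectral components $(z,y)$. Here $z\in\mathbb R$ or $\mathbb C$ belongs to the simple eigenvalue $\mu(\hat\theta)+\mathrm i\omega(\hat\theta)$, and $y$ belongs to a Hurwitz block $A_s(\hat\theta)$. Put
$$q=\log|z|,\qquad\phi=\arg z,\qquad\xi=y/|z|,\qquad w=e^{\alpha q}.$$
If $z$ is real, omit $\phi$ and treat each sign separately. On $U=\{e^q<\rho,\ |\xi|<\rho,\ |\hat\theta-\hat\theta_*|<\rho\}$,

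$$\dot q=\mu+O(w),\quad\dot\phi=\omega+O(w),\quad\dot{\hat\theta}=O(w),\quad\dot\xi=(A_s-\mu I)\xi+O(w).\tag{6}$$

The first derivatives of the remainders in these coordinates are also $O(w)$. This is where $r\ge2$ enters: the nonlinear terms of $F$ contribute $O(|z|)$, and $|z|\le w$.

By part 1, $\xi\to0$ along almost every solution whose limit has one critical mode. Countably many sets $U$ capture all these solutions. Suppose that the points that stay in $U$ and have $\mu(\hat\theta_\infty)=0$ form a set of positive measure.

*Step 1: an invariant cone.* Put $c=(q,\phi,L\hat\theta)$ and use a norm on $\xi$ adapted to $A_s(\hat\theta_*)$. After lifting $\phi$ to $\mathbb R$, the set $U$ is convex. For some $g>0$, with $L$ large and $\rho<1/2$ small, differences of solutions in $U$ satisfy
$$\tfrac{d}{dt}|\delta\xi|\le-g|\delta\xi|+\tfrac g4|\delta c|,\qquad|\delta\dot c|\le\tfrac g4\big(|\delta c|+|\delta\xi|\big).$$
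The cone $|\delta\xi|\le|\delta c|$ is therefore invariant, and inside it a nonzero $\delta c$ never vanishes. The same holds for tangent vectors.

*Step 2: volume.* By the theorems of Fubini and Egorov, some slice $\xi=\xi_0$ contains a bounded set $Z$ of exceptional points, of positive measure in $c$, on which $\int_0^\infty w\,dt$ is bounded and $q(t)\to-\infty$ uniformly. Let $\pi_t$ map $c(0)$ in this slice to $c(t)$.

By Step 1, $\pi_t$ is injective on $Z$, and the transported tangent spaces are graphs $\delta\xi=H\delta c$ with $\|H\|\le1$. The principal part $(\mu,\omega,0)$ of $\dot c$ depends only on $\hat\theta$ and has zero divergence. Liouville's formula and (6) give
$$\big|\tfrac{d}{dt}\log\det D\pi_t\big|\le Cw.$$
Thus $\det D\pi_t$ is bounded below by a positive constant on $Z$, uniformly in $t$.

*Step 3: disjointness.* Choose $T$ such that all solutions from $Z$ have $q(t)\le\inf_Zq-1$ for $t\ge T$. Their values at such times differ from every point of $Z$ by a vector with $|\delta q|\ge1\ge|\delta\xi|$. By Step 1, $\pi_t(Z)$ and $\pi_{t'}(Z)$ are disjoint whenever $t'\ge t+T$. Changing variables,
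$$\int_Z\int_0^\infty\sqrt w\,dt\,dc\le C\int_0^T\sum_{i\ge0}\int_{\pi_{t+iT}(Z)}e^{\alpha q/2}\,dc\,dt\le C'T\int_{-\infty}^{\log\rho}e^{\alpha q/2}\,dq<\infty.$$
Hence $\sqrt w\in\mathcal L_1$ for almost every point of $Z$.

*Step 4: contradiction.* Put $R=(\mu^2+w)^{1/2}$. By (6), $|\dot R|\le Cw\le C\sqrt w\,R$. If $\sqrt w\in\mathcal L_1$, then $R$ cannot tend to zero. But $R\to0$ on $Z$. ∎

### 5.3. Proof of Corollary 3

It suffices to show that no $A(\hat\theta)$ has two or more critical modes. Case 1 is immediate, and case 2 follows from the Perron–Frobenius theorem.

For case 3, let $\mathcal M$ be the set of matrices with at least two critical modes. Their characteristic polynomials have a factor $s^2$, $s(s^2+a)$ or $(s^2+a)(s^2+b)$, so they lie in a semialgebraic set of codimension two. The matrices with a given characteristic polynomial form a set of dimension at most $n^2-n$. Hence $\dim\mathcal M\le n^2-2$.

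The excluded matrices $E$ form the image of $\mathcal M\times\mathbb R$ under the smooth map $(M,\hat\theta)\mapsto M-A(\hat\theta)$. This image is null. ∎

### 5.4. Proof of Lemma 5

Put $\bar a=1+\min\{a,b\}$, $\bar b=|a-b|$, and

$$\nu_1=4\eta^2(a-b),\qquad m_2=1-\eta+\eta^2(2\bar a+1).\tag{7}$$

The three folds map $\Psi(a,b)$ successively to
$$\big(\nu_1,\,-1,\,1-\eta+\eta^2(2a+3)\big),\qquad(-|\nu_1|,\,-1,\,m_2),\qquad\big(-4\eta^2\bar b-2(1-\eta)m_2,\ 2m_2-1,\ -m_2\big).$$
With $m=2m_2-1$, we have $m_2/m=1+\eta+\eta^2(1-2\bar a)+O(\eta^3)$. The last vector is therefore $m\,(\Psi(\bar a,\bar b)+O(\eta^3))$, which gives the stated expansions.

On $K$ we have $a\le45/8$, and
$$\bar a\ge\tfrac34,\qquad0\le\bar b\le\tfrac{47}8,\qquad\bar a+\bar b=1+\max\{a,b\}\le7,\qquad2\bar a+\bar b=2+a+b\le10.$$
All the inequalities defining $K$ hold with a uniform margin. ∎

### 5.5. Proof of Theorem 4

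Put $\sigma=\min\{1,\alpha\}$ and $\kappa=\sigma(r\sigma-1)/20$. Then $\kappa>0$ and $\kappa r\le1/10$. Fix an integer $N\ge(r+2)/\kappa$, valid for all $r\in\mathcal I$.

We choose the constants in this order: a small $\eta$, a large $\Lambda$ depending on $\eta$ and $N$, a small $\delta$, and the neighborhood of the data. Last, for each system in this neighborhood, we choose a small bound $\epsilon_0$ on the scale $\epsilon$ introduced below.

#### Step 1: the plant

Write $\mathbb R^5=\mathbb R\oplus\mathbb C\oplus\mathbb C$, with orthogonal projections $\Pi_0,\Pi_1,\Pi_2$, and let $\Omega=\operatorname{diag}(0,\mathrm i,\mathrm i\sqrt2)$. Fix a unit vector $g\in\mathbb R^5$ with all $\Pi_jg\ne0$. For vectors $g_j\in\mathbb R^5$ to be chosen, define
$$A_*=\begin{pmatrix}\Omega&g\\0&-1\end{pmatrix},\qquad D_j=\begin{pmatrix}\Pi_j&-g_j\\g_j^\top&0\end{pmatrix},\qquad j=0,1,2.$$
With $e_0$ the first coordinate vector, let

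$$\Delta(x)^\top\theta=\sum_j\theta_jD_jx,\qquad f(x)=\Big(A_*-\sum_jD_j\Big)x+\frac{|x|^2}{2(1+|x|^2)}\,e_0.\tag{8}$$

For any $g_j$, we have $x^\top f(x)\le-\frac12|x|^2+\frac14|x|^2$, so Assumption 1 holds. At $\hat\theta_*=\theta-(1,1,1)$ the linearization is $A_*$.

Let $\lambda_0,\dots,\lambda_3$ be the eigenvalues of $A(\hat\theta)$ near $0,\mathrm i,\mathrm i\sqrt2,-1$. The spectral projection of $A_*$ onto $\mathbb R^5$ is $(x',x'')\mapsto x'+\ell x''$, where $\ell=(\Omega+I)^{-1}g$. First-order perturbation theory gives, at $\hat\theta_*$,
$$\frac{\partial\operatorname{Re}\lambda_i}{\partial\hat\theta_j}=-\mathbf 1_{\{i=j\}}-\frac{g_j^\top\Pi_i\ell}{\operatorname{rank}\Pi_i},\qquad i,j\in\{0,1,2\}.$$
The vectors $\Pi_i\ell$ are nonzero and orthogonal. We can therefore choose $g_j$ so that
$$\partial_{\hat\theta_j}\big(\lambda_0/\Lambda,\ \operatorname{Re}\lambda_1,\ \operatorname{Re}\lambda_2\big)=v_j .$$
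The plant depends only on $\eta$ and $\Lambda$.

#### Step 2: local form of all nearby systems

Put $\mu_j=\alpha\operatorname{Re}\lambda_j$ and $\mu=(\mu_0/\Lambda,\mu_1,\mu_2)$. Since the $v_j$ are independent, every nearby system has a point near $\hat\theta_*$ where $\mu=0$, and $\mu$ is a local coordinate there.

Let $(z,y)=(z_0,z_1,z_2,y)\in\mathbb R\times\mathbb C^2\times\mathbb R$ be eigen-coordinates of $x$, depending smoothly on $\mu$. For (8) at $\mu=0$, normalize them by $z=c\,(x'+\ell x'')$ with $c^\alpha=\alpha\gamma2^{1-1/r}$. For nearby systems, take nearby eigenvectors. Set
$$w=|z|^\alpha,\qquad u_j=|z_j|^2|z|^{\alpha-2}.$$
By (3),

$$\dot z_j=\lambda_jz_j+O(|x|^{1+\sigma}),\qquad\dot y=\lambda_3y+O(|x|^{1+\sigma}).\tag{9}$$

The inequality $|y|\le|z|^{1+\sigma/2}$ is preserved near $(x,\mu)=(0,0)$. Indeed, at equality the logarithmic derivative of $|y|/|z|^{1+\sigma/2}$ is $\lambda_3+O(|\mu|+|z|^{\sigma/2})<0$. We work in this region from now on.

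For (8) at $\mu=0$ and $y=0$, the law (2) reads exactly $\dot\mu=\sum_ju_jv_j$. The leading part of (2) is homogeneous of degree $\alpha$ and depends continuously on the data in $C^2$. Hence, for sufficiently close data and small $(x,\mu)$,

$$\Big|\dot\mu-\sum_ju_jv_j\Big|\le\delta w.\tag{10}$$

Finally, the quadratic part of the $z_0$-component of $F$ is positive definite for (8), and so also for nearby data. In particular, the frozen loop at $\mu=0$ satisfies $\dot z_0\ge c'z_0^2$ near the origin for some $c'>0$, and is unstable.

#### Step 3: the quadratic term excites mode 0

For large $r$, the errors in (9) can exceed the quadratic term. We remove them by using their parity. Put
$$\varrho=|z_1|,\qquad\phi=\arg z_1,\qquad\xi=(\xi_1,\dots,\xi_4)=\big(\varrho^{\alpha/2},\ z_2/\varrho,\ \bar z_2/\varrho,\ y/\varrho\big).$$

**Lemma 6.** For each sufficiently close system there are $c_0,C>0$ and a real function $h(z_1,z_2,y,\mu)=O(\varrho^{1+\alpha})$ with the following property. Whenever $|z_0|\le\varrho$ and $\xi,\mu$ are small, $Y=z_0-h$ satisfies
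$$\dot Y\ge\big(\lambda_0+O(\varrho^\alpha)\big)Y+c_0\varrho^2-C\varrho|\xi|^N.$$

*Proof.* Let $X^0$ be the closed-loop vector field obtained by replacing $F$ and $\Delta$ with their linear parts in $x$, and $V$ with its quadratic part. This field is equivariant under $x\mapsto-x$. In our coordinates, its state components are the diagonal linear terms plus odd terms homogeneous of degree $1+\alpha$. Its $\mu$-component is even and homogeneous of degree $\alpha$.

We seek an odd function
$$h=\varrho\sum_{|d|<N,\ d_1\ge2}h_d(\phi,\mu)\,\xi^d,$$
where $d=(d_1,\dots,d_4)$ is a multi-index. For any such $h$, the residual $X^0(z_0-h)|_{z_0=h}$ is odd. It equals $\varrho\xi_1^2$ times a smooth function of $(\phi,\mu,\xi)$. Oddness means that the coefficient of $\xi^d$ contains only harmonics $e^{\mathrm il\phi}$ with $l+d_2+d_3+d_4$ odd.

Adding $\varrho e^{\mathrm il\phi}\xi^d$ to $h$ changes the residual by a multiple of the same monomial, plus terms of higher degree in $\xi$. This is because each nonlinear term of $X^0$ supplies a factor $\xi_1^2$, while differentiation lowers the degree by at most one. At $\mu=0$, the multiplier is
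$$-\mathrm i\big(l\omega_1+(d_2-d_3)\omega_2\big)-d_4\lambda_3,\qquad\omega_j=\operatorname{Im}\lambda_j.$$

If $d_4>0$, its real part is nonzero. If $d_4=0$, parity gives $(l,d_2-d_3)\ne(0,0)$. The multiplier is then nonzero because $|d_2-d_3|<N$ and $\omega_2/\omega_1$ is close to $\sqrt2$. The multipliers stay away from zero, uniformly in $l$ and small $\mu$.

Dividing Fourier series, degree by degree, gives smooth coefficients $h_d$ for which the residual is $O(\varrho|\xi|^N)$. The construction commutes with conjugation, so $h$ is real.

For $|z_0|\le\varrho$, the derivative of $X^0(z_0-h)$ with respect to $z_0$ is $\lambda_0+O(\varrho^\alpha)$. Thus
$$X^0Y=\big(\lambda_0+O(\varrho^\alpha)\big)Y+O(\varrho|\xi|^N).$$
The rest of the vector field has state components $O(\varrho^2)$ and $\mu$-component $O(\varrho^{1+\alpha})$. It contributes $O(\varrho^{2+\alpha})$ to $\dot h$. By Step 2, it contributes at least $2c_0\varrho^2$ to $\dot z_0$ for some $c_0>0$. ∎

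#### Step 4: one cycle of bursts

Call a point *admissible at scale $\epsilon$* if

$$\mu=\epsilon\Psi(a,b)\ \text{ with }(a,b)\in K,\qquad0<w\le\epsilon^{2+4\kappa},\qquad|y|\le|z|^{1+\sigma/2}.\tag{11}$$

**Lemma 7.** A solution that is admissible at scale $\epsilon<\epsilon_0$ does one of two things. Either it *stalls*, meaning that eventually $\mu_1\ge\epsilon/2$ forever or $\mu_2\ge\epsilon/2$ forever, or it later becomes admissible at a scale in $[(1-3\eta)\epsilon,(1-\eta)\epsilon]$.

*Proof.* Start the solution at $t=0$. Put
$$\iota=\epsilon^\kappa,\qquad L=\log(1/\iota),\qquad\zeta=\epsilon^{(r\sigma-1)/2},$$
so that $\zeta^\sigma=\iota^{10}$. Primes denote derivatives with respect to $\tau=\epsilon t$. Define
$$M=\mu/\epsilon=(\nu,M_1,M_2),\qquad M_0=\Lambda\nu,\qquad W=w/\epsilon^2,\qquad U_j=u_j/\epsilon^2,$$
$$W_j=\max\{|z_j|,\zeta|z|\}^\alpha/\epsilon^2,\qquad S(\tau)=\int_0^\tau W.$$
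Then $U_j\le W_j\le W=\sum_jU_j$ and $W(0)\le\iota^4$. While $M$ and $W$ stay bounded, and for small $\epsilon$, (9) and (10) give almost everywhere

$$\Big|M'-\sum_jU_jv_j\Big|\le\delta W,\qquad\Big|W'-\sum_jM_jU_j\Big|\le\iota^9W,\qquad|W_j'-M_jW_j|\le\iota^9W.\tag{12}$$

For the last bound, the error is $O(\epsilon^{r\sigma-1}/\zeta)W=O(\zeta)W$ when $|z_j|>\zeta|z|$. Otherwise $W_j=\zeta^\alpha W$, and both terms are $O(\zeta^\alpha)W$.

We work on the maximal interval on which $S\le10$. There (12) bounds $M$ and $W$ independently of $\epsilon$, so (12) remains valid by continuation. The estimates below give $S\le5$ during the cycle, so the restriction is never reached.

We write $o(1)$ for quantities that become arbitrarily small when first $\delta$ and then $\epsilon$ are small, with $\eta$ and $\Lambda$ fixed. Constants $c,C$ do not depend on $\epsilon$. Constants in $O(1/\Lambda)$ depend only on $N$. We use three facts.

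*(a) Decay.* If $M_j\le-c<0$ on $[\tau_a,\tau]$, then (12) gives
$$W_j(\tau)\le W_j(\tau_a)e^{-c(\tau-\tau_a)}+10\iota^9,\qquad\int_{\tau_a}^\tau|M_j|W_j\le W_j(\tau_a)+10\iota^9.$$

*(b) Modes 1 and 2 exclude each other.* The last two coordinates of each $v_j$ sum to at most $2\eta^2$. Hence $M_1+M_2\le-\eta+O(\eta^2+\delta)\le-\eta/2$, and
$$W_1W_2\le\iota^8e^{-\eta\tau/2}+C\iota^9.$$

*(c) Completion of a burst.* Suppose that $s'=c\,s(m-s/2)+e\ge0$, where $|e|\le\bar e$ and $c,m$ lie in fixed compact subsets of $(0,\infty)$. If $s\ge m/4$ at some time, then $T$ time units later
$$|s-2m|+s'=O\big(\bar e+\exp(-cmT/8)\big).$$
Indeed, $s'\ge0$ gives $s\le2m+O(\bar e)$. While $s<2m$, we have $(2m-s)'\le-(cm/8)(2m-s)+\bar e$.

**Burst of mode 1.** Let $\tau_1$ be the first time at which $S=1/4$. Until then,
$$\tfrac12\le M_1\le\tfrac32,\qquad M_2\le-\tfrac12,\qquad-3\le\nu\le-1.$$
If $\tau_1=\infty$, the solution stalls. Otherwise, $W'\le2W$ gives $\tau_1\ge L$.

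Put $\tau_2=\tau_1+\sqrt L$. By (a) up to $\tau_1$, and by (12) afterwards, $W_0,W_2\le\iota^3$ on $[0,\tau_2]$, and their integrals are $o(1)$. Integrating (12) on this interval gives
$$M=M(0)+Sv_1+o(1),\qquad S'=W=S(1-S/2)+o(1).$$
In particular, $W_1(\tau_1)=7/32+o(1)$. By (c),

$$M(\tau_2)=\Phi_1(M(0))+o(1),\qquad W(\tau_2)=o(1).\tag{13}$$

**Burst of mode 0.** Put $\tau_3=\tau_1+L$. We first show that

$$W_1\ge\iota^2,\qquad W_2\le2\iota^6\qquad\text{on }[\tau_1-L,\tau_3].\tag{14}$$

By (b), the first inequality implies the second. As long as it holds and $|M_1|\le3/2$, we have $|(\log W_1)'|\le8/5$. Integrating from $\tau_1$ in either direction improves it to $W_1\ge\iota^{8/5}/5$.

Up to $\tau_2$, the bound on $M_1$ is already known. After $\tau_2$, as long as (14) holds and $M_1\le-1/2$, fact (a) and (13) give $\int_{\tau_2}^\tau(W_1+W_2)=o(1)$. Since $v_0$ does not change $M_1$, this yields $M_1=-1+o(1)$. Continuation proves (14).

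Let $s=S-S(\tau_2)$, and take $\nu_1,m_2$ from (7). On $[\tau_2,\tau_3]$ we now have

$$M=M(\tau_2)+sv_0+o(1),\qquad s'=W=\Lambda s(\nu_1-s/2)+o(1).\tag{15}$$

We claim that

$$M(\tau_3)=(-|\nu_1|,\,-1,\,m_2)+O(1/\Lambda),\qquad W(\tau_3)=O(1/\Lambda).\tag{16}$$

Put $C_0=12(N+1)$. Since $W\ge0$, (15) gives $s\le2\nu_1^++o(1)$ and $W\le\Lambda(\nu_1^+)^2/2+o(1)$. This proves (16) when $\Lambda\nu_1\le2C_0$.

Suppose that $\Lambda\nu_1>2C_0$. By (c), it suffices to show that $s$ reaches $\nu_1/4$ by time $\tau_1+2L/3$. Assume it does not. Then $M_0\ge C_0$ on $[\tau_2,\tau_1+2L/3]$.

On the interval in (14), and while $|z_0|\le|z_1|$, we have $\varrho\ge\epsilon^{r+1}$ and $|\xi|\le2\iota$. Since $\iota^N\le\epsilon^{r+2}$, Lemma 6 shows that $\tilde Y=Y/\epsilon^r$ satisfies

$$|\tilde Y|\le C,\qquad\tilde Y'\ge\big(M_0/\alpha+o(1)\big)\tilde Y+\tfrac12c_0\epsilon^{r+1}.\tag{17}$$

This applies on $[\tau_1-L,\tau_2]$, where $W_0\le\iota^3<W_1$.

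On $[\tau_1-L,\tau_1]$, the coefficient of $\tilde Y$ is bounded and at most $-\Lambda/3\le-N$. The initial value therefore contributes $O(\iota^N)$ at $\tau_1$, while the forcing contributes at least $c\epsilon^{r+1}$. Consequently,
$$\tilde Y(\tau_2)\ge c\,\epsilon^{r+1}e^{-C\sqrt L}\ge\iota^N .$$

After $\tau_2$, $\tilde Y$ grows at rate at least $C_0/3$ while $|z_0|\le|z_1|$. Within time $L/4$ it would reach $1/\iota$, contradicting its bound in (17). Hence $|z_0|=|z_1|$ at some time before $\tau_1+L/3$, and at that time $W_0\ge\iota^2$.

By (12), $W_0$ then grows at rate at least $9$. It reaches $1/\iota$ by time $\tau_1+2L/3$, contradicting the boundedness of $W$. This proves (16).

**Burst of mode 2.** Now let $s=S-S(\tau_3)$, and let $\tau_4$ be the first time at which $s=1/4$. Until then, $M_1\le-1/2$ and $M_2\ge1/2$. If $\tau_4=\infty$, the solution stalls. Otherwise, let $\tau_5\le\infty$ be the first time from $\tau_4$ on at which $W_2\le\iota^4/10$.

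On $[\tau_3,\tau_4]$, both $W_1$ and its integral are $o(1)$ by (a) and (13). On $[\tau_4,\tau_5)$, (b) gives $W_1=o(\iota^4)=o(W)$. Thus $\int W_1=o(1)$ over the whole stage.

The first coordinates of $v_0$ and $v_2$ are below $-1/2$. By (16),
$$\nu\le C_1/\Lambda-s/2,$$
with $C_1$ depending only on $N$. Until $s=2(C_1+1)/\Lambda$, all $M_j$ are at most $C_1+2$, so $W=O(1/\Lambda)$. Afterwards $M_0\le-1$, and (a) shows that $W_0$ and the remaining integral of $|M_0|W_0$ are $O(1/\Lambda)$. Integrating (12), we obtain up to $\tau_5$

$$M=(-|\nu_1|,\,-1,\,m_2)+sv_2+O(1/\Lambda),\qquad s'=W=s(m_2-s/2)+O(1/\Lambda).\tag{18}$$

It follows that $W_2(\tau_4)\ge1/10$ and $|M_2|\le2$, so $\tau_5\ge\tau_4+L$. If $\tau_5$ were infinite, (c) would eventually give $M_2\le-1/2$, and (a) would force $W_2$ below $\iota^4/10$. So $\tau_5$ is finite, and (c) gives
$$M(\tau_5)=\Phi_2\Phi_0\Phi_1(M(0))+O(1/\Lambda).$$
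By Lemma 5, for large $\Lambda$ this equals $m\Psi(a',b')$ with $(a',b')\in K$ and $1-3\eta\le m\le1-\eta$.

Finally, $M_0\le C_1-\Lambda/8\le-5$ on $[\tau_4,\tau_5]$, so $W_0(\tau_5)=O(\iota^5)$. Together with $W_1=o(\iota^4)$, this gives $W(\tau_5)\le\iota^4/5$. At that time,
$$w\le\epsilon^{2+4\kappa}/5\le(m\epsilon)^{2+4\kappa},$$
so the solution is admissible at scale $m\epsilon$. Throughout the cycle, $S\le2+2\nu_1^++2m_2+O(1/\Lambda)<5$, as required. ∎

#### Step 5: iteration

Let $\mathcal O$ be the set defined by (11) with $0<\epsilon<\epsilon_0$, with $(a,b)$ in the interior of $K$, and with strict inequalities. It is open and nonempty.

If a solution from $\mathcal O$ stalls in some cycle, then $\beta(A(\hat\theta_\infty))>0$. By Theorem 2(1), this happens only on a null set.

Every other solution completes infinitely many cycles, at scales $\epsilon_i\to0$. The $i$th cycle lasts at least $\kappa\log(1/\epsilon_i)/\epsilon_i$, so the cycles exhaust $[0,\infty)$. Hence $\mu(t)\to0$, and $A(\hat\theta_\infty)$ has three critical modes. In both cases $A(\hat\theta_\infty)$ is not Hurwitz.

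For the solutions that never stall, Step 2 gives claim 1. By (9), $\frac{d}{dt}\log|z|\to0$, so $t^{-1}\log|x(t)|\to0$.

Let $t_i$ be the start of the $i$th cycle, and let $t_i'$ correspond to $\tau_1$ in that cycle. Then
$$|x(t_i)|\le C\epsilon_i^{\,r+2\kappa r},\qquad|x(t_i')|\ge c\,\epsilon_i^{\,r},\qquad t_i'\ge\kappa\log(1/\epsilon_i)/\epsilon_i .$$
These bounds give the rest of claim 2, and claim 3. ∎

## 6. Conclusions and Future Directions

Under Assumption 1, normalization can change the type of convergence. For $r\ge2$, it gives exponential decay from almost every initial condition whenever no linearization has more than one critical mode, and no smaller index does so for all such systems. With three critical modes, every index $r>1$ admits robust perpetual bursting. A general exponential guarantee therefore requires structure in the plant or a different algorithm, such as those in [8, 9].

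Several questions remain open. For $r\ge2$, almost-everywhere exponential convergence is generic when $p=1$ and can fail robustly when $p=3$, but we have not settled $p=2$. The construction uses a quadratic term, so it does not decide the case of linear plants. The open sets in Theorem 4 may be small, and we have not estimated their size. Finally, controllers that are not smooth at the origin, including the pointwise min-norm controller in general, lie outside Assumption 1.
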